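# Exact FPA: Keeping Unbiasedness at Near-Linear Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite Perturbation Analysis (FPA) gives unbiased estimates of the effect of buffer sizes on the loss in a queueing network, but its exact versions build one perturbed trajectory per buffer. Wardi and Cassandras proposed to avoid this expense by accepting a relative error below one. This paper asks how much computation such a trade can save. For a serial line the answer is at most a polylogarithmic factor. With $n$ stations, $m$ jobs, total capacity $K\le m$ and arbitrary service times, we compute all $n$ finite differences exactly in $O(nm\log^2K)$ operations. One simulation takes order $nm$, and separate trajectories take order $n^2m$. For tree networks the bound is multiplied by the number of leaves. Branching is an obstacle for approximate estimators as well. On a star, a near-linear estimator with relative error below one in each coordinate would solve all-pairs shortest paths on $N$ nodes in $\tilde O(N^{8/3})$ time, and a one-pass estimator of that accuracy needs $\Omega(n^2)$ bits of memory.

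## I. Introduction

Perturbation Analysis began with the problem of estimating, from one run of a production line, the benefit of an extra place in each buffer [1]. Buffer sizes are integers, so the quantities sought are finite differences. They can be obtained by cutting and pasting trajectories [2], by the standard clock [3], or by concurrent sample-path construction [4], and they drive algorithms for buffer and kanban allocation [5]. These exact methods share the random input among the perturbed systems but still construct a trajectory for each. With $n$ buffers they do, in the worst case, the work of order $n$ simulations. Other methods use the nominal trajectory alone, at the price of being approximate [1], [6].

Wardi and Cassandras [7] made this tradeoff into a design principle. They argued that unbiased estimators scale poorly with the size of a network, whereas a descent algorithm needs only a relative error below one. As an example they applied to a $G/D/1/k$ queue the Infinitesimal Perturbation Analysis (IPA) formula of a fluid model [8], which counts lossy busy periods.

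The principle raises two questions. Must exact FPA become more expensive, relative to a simulation, as the network grows? Where it is expensive, does a relative error below one make the problem easy? We show that for serial lines the exact vector of finite differences costs only a polylogarithmic factor more than one simulation. We know of no earlier exact method that improves on the factor $n$ for general service times. For stars we show that even a relative error below one suffices to solve the negative-triangle problem, to which all-pairs shortest paths (APSP) reduces.

The tools come from other areas. Max-plus recursions for blocking networks are standard [9], as is the replacement of a waiting place by a server with zero service time [10]. Boundary-to-boundary matrices of grids, their representation by shared trees, and their use with matrix searching were developed for string comparison [11]–[13]. Hierarchies of such matrices underlie distance oracles for planar graphs [14]. What is added here is the use of one such hierarchy for all perturbed networks, a construction whose cost depends only logarithmically on the number of waiting places, and the reduction for stars.

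Section II defines the problem and recalls three known results. Section III gives the algorithm, Section IV treats stars, and Section V concludes.

## II. Problem Setting and Preliminary Results

Consider stations $1,\dots,n$ that form a tree with root $1$ and $\beta$ leaves. Let $\pi(i)$ be the parent of $i$, with $\pi(1):=0$. Station $i$ has one FIFO server and room for $k_i\ge1$ jobs, including the one at the server. A served job stays at the server until every child station has room, and then one copy moves to each child. Jobs exit at the leaves, and an arrival that finds the root full is lost. The network is a *line* if $\beta=1$, and a *star* if every station but the root is a leaf.

A sample path consists of arrival times $0\le t_1\le\dots\le t_m$ and numbers $s_{ij}\ge0$, $j\le m$, where $s_{ij}$ is the duration of the $j$th service at station $i$. Let $\nu(j)$ be the arrival index of the $j$th admitted job, $D_0(j)$ its admission time, and $D_i(j)$ the time it leaves station $i$. Then

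$$D_i(j)=\max\Big\{\max\{D_{\pi(i)}(j),D_i(j-1)\}+s_{ij},\ \max_{c:\,\pi(c)=i}D_c(j-k_c)\Big\},\tag{1}$$

$$\nu(j)=\min\{\nu>\nu(j-1):\ t_\nu\ge D_1(j-k_1)\},\qquad D_0(j)=t_{\nu(j)}.\tag{2}$$

Here $\nu(0)=0$, $D_i(j)=0$ for $j\le0$, and an empty maximum is $0$. If no arrival qualifies in (2), we set $\nu(j)=\infty$ and $D_0(j)=\max\{D_0(j-1),D_1(j-k_1)\}$. Such fictitious jobs do not affect the real ones. By induction, for every $k$ the times $D_i(j)$ are nondecreasing in $j$ and lie in $[0,t_m+S]$, where $S:=\sum_{i,j}s_{ij}$.

The loss and its finite differences are

$$L(k):=m-\#\{j\ge1:\nu(j)<\infty\},\qquad \Delta_iL(k):=L(k+e_i)-L(k).$$

For $n=1$ and $s_{1j}\equiv s$, the product $sL(k)$ is the loss volume of [7]. If the sample path is random, with a law that does not depend on $k$, then $\Delta_iL(k)$ is an unbiased estimator of the corresponding difference of the expected loss. This covers the usual model with independent i.i.d. service times at each station.

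Write $K:=\sum_ik_i$ and assume $m\ge K\ge2$. Additions, comparisons, and index operations have unit cost, and $\tilde O$ hides polylogarithmic factors. Evaluating (1)–(2) takes order $nm$ operations, so evaluating them once per buffer takes order $n^2m$.

The coordinatewise form of the accuracy criterion of [7] asks for an estimator $h$ such that, for a fixed $\alpha<1$,

$$|h_i-\Delta_iL(k)|\le\alpha\,|\Delta_iL(k)|.\tag{3}$$

We will use three known results. For vectors of equal length, write $g\preceq g'$ if $g'(u)-g(u)$ is nondecreasing in the index $u$.

**(F1) Matrix searching [15].** Let $g_1\preceq\dots\preceq g_N$ and $y$ be vectors of length $O(N)$. All $N$ numbers $\max_u\{y(u)+g_v(u)\}$ can be found with $O(N)$ operations and $O(N)$ evaluations of entries $g_v(u)$.

**(F2) Triangles and APSP [16].** The *triangle problem* is the following form of the negative-triangle problem. Given an integer $\tau\ge1$ and $N\times N$ matrices $A,B,C$ of nonnegative integers, all polynomially bounded, decide whether $A(x,y)+B(y,z)+C(z,x)<\tau$ for some $x,y,z$. If it can be solved in $\tilde O(N^{3-\delta})$ time, $0<\delta\le1$, then APSP in directed graphs with polynomially bounded nonnegative integer weights can be solved in $\tilde O(N^{3-\delta/3})$ time. Both algorithms may be randomized with bounded error.

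**(F3) Indexing [17].** Suppose one party holds $N$ bits and sends one message to another party, who holds an index. If the second party outputs the indexed bit with probability at least $2/3$, the message must have $\Omega(N)$ bits.

## III. Case Study: Lines and Trees with Few Leaves

A change in one buffer can alter event times throughout the network, because jobs carry its effect downstream and blocking carries it upstream. It does not alter the input-output maps of the unchanged parts. We will compute such maps once, at all scales, and use them to cross the unchanged parts without visiting their events. The first step is to make (1) a nearest-neighbor recursion.

**Definition 1.** Replace station $i$ by a path of $k_i$ *places*. The last is its *server* and the others are *waiting places*. Join the server to the first place of each child station, and put an *entrance* place before the first place of the root.

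1. Let $w_p(j):=s_{ij}$ if $p$ is the server of station $i$, and $w_p(j):=0$ otherwise.
2. Let $X_p(j):=D_0(j)$ at the entrance. If $p$ lies $q$ steps before the server of $i$, where $0\le q<k_i$, let
$$X_p(j):=\max\{D_{\pi(i)}(j),\,D_i(j-q)\}.\tag{4}$$

**Lemma 1.** If $p$ is not the entrance, $p^-$ is its parent, and $p^+$ ranges over its children, then

$$X_p(j)=\max\Big\{X_{p^-}(j)+w_p(j),\ \max_{p^+}X_{p^+}(j-1)\Big\}.\tag{5}$$

The admission rule is unchanged if $D_1(j-k_1)$ is replaced by $X_{p_1}(j-1)$, where $p_1$ is the first place of the root.

*Proof.* Since $D_{\pi(i)}(j)\ge D_i(j-k_i)$, Equation (4) also holds for $q=k_i$.

At a waiting place, the right side of (5) is the maximum of $D_{\pi(i)}(j)$, $D_i(j-q-1)$, $D_{\pi(i)}(j-1)$ and $D_i(j-q)$. This equals (4) by monotonicity in $j$.

At the server of $i$ we have $X_p(j)=D_i(j)$ and $X_{p^-}(j)=\max\{D_{\pi(i)}(j),D_i(j-1)\}$. The first place $p^+$ of a child station $c$ has $X_{p^+}(j-1)=\max\{D_i(j-1),D_c(j-k_c)\}$. Thus (5) is (1).

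Finally, $X_{p_1}(j-1)=\max\{D_0(j-1),D_1(j-k_1)\}$, and $t_\nu\ge D_0(j-1)$ holds for every $\nu>\nu(j-1)$. ∎

Call the entrance a *junction*, and likewise every server whose number of children is not one. There are at most $2\beta$ junctions. Removing them leaves at most $2\beta$ paths of places, called *chains*.

Draw the *cell* $(p,j)$ in row $j$ and column $j+d(p)$, where $d(p)$ is the depth of $p$. A place then occupies a diagonal, and a chain occupies a band. By Lemma 1, each cell is computed from its left and upper neighbors, and the values do not decrease along a row or down a column.

A *square* is a $W\times W$ array of cells of one chain, in consecutive rows and columns. In local coordinates $1\le a,b\le W$, Equation (5) reads

$$Y(a,b)=\max\{Y(a,b-1)+w(a,b),\ Y(a-1,b)\}.\tag{6}$$

The *inputs* of the square are $(W,0),\dots,(1,0),(0,1),\dots,(0,W)$, numbered $u=1,\dots,2W$ in this order. Its *outputs* are $(W,1),\dots,(W,W),\dots,(1,W)$, in this order.

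Let $M:=t_m+2S$. A vector $y$ of input values is *admissible* if $Y(a,0)$ is nondecreasing in $a$, $Y(0,b)$ is nondecreasing in $b$, and any two entries differ by at most $M$. The inputs that occur in the network are admissible for all buffer sizes.

**Definition 2.** Let $I_{(a,0)}:=[W+1-a,W]$ and $I_{(0,b)}:=[W+1,W+b]$. For each input $z$ define $g_z\in\mathbb R^{2W}$ by

$$g_z(u):=-M\operatorname{dist}(u,I_z).$$

For the cells $z$ of the square define $g_z$ by applying (6) to each component. The *kernel* of the square is the list of the vectors $g_z$ at its outputs.

**Remark 1.** A kernel depends only on $M$ and on the weights inside the square. Changing a buffer size shifts the downstream diagonals horizontally and leaves each weight in its row. A square that avoids the changed buffer can be shifted along with them, and it keeps its kernel.

**Lemma 2.**

1. For admissible $y$, the solution of (6) is $Y(z)=\max_u\{y(u)+g_z(u)\}$.
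2. For $1\le a,b\le W$, we have $g_{(a,b-1)}\preceq g_{(a,b)}\preceq g_{(a-1,b)}$.
3. Let $z$ be a cell of a waiting place. Let $z'$ be the nearest server cell or input to its left, and $z''$ the nearest one above it. Then $g_z=\max\{g_{z'},g_{z''}\}$.

*Proof.* 1) Let $z$ be an input. For $u\in I_z$ we have $y(u)\le Y(z)$, with equality when $u$ is the number of $z$. For $u\notin I_z$ we have $y(u)+g_z(u)\le y(u)-M\le Y(z)$. Hence the formula holds at the inputs. Both of its sides satisfy (6), so it holds everywhere.

2) Both endpoints of $I_z$ are nondecreasing along the order of the inputs. Since $\operatorname{dist}(u,[l,r])=(l-u)^++(u-r)^+$, consecutive inputs are ordered by $\preceq$.

If $g\preceq g'$ and $f=\max\{g+w,g'\}$ for a scalar $w$, then $f-g=\max\{w,g'-g\}$ and $g'-f=\min\{g'-g-w,0\}$ are nondecreasing. Thus $g\preceq f\preceq g'$, and it suffices to show that $g_{(a,b-1)}\preceq g_{(a-1,b)}$. For $(a,b)=(1,1)$ these are consecutive inputs. Otherwise, induction on $a+b$ and the order of the inputs give

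$$g_{(a,b-1)}\preceq g_{(a-1,b-1)}\preceq g_{(a-1,b)}.$$

3) Write $z=(a,b)$, $z'=(a,b')$ and $z''=(a',b)$. Every cell of the rectangle $(a',a]\times(b',b]$ shares its diagonal with a cell in the last row or last column of that rectangle, so it has weight zero. Therefore $g_z$ is the maximum of the vectors that border the rectangle on the left and on top. The vectors are componentwise nondecreasing down each column and along each row. This follows from (6) inside the square, and from the nesting of the intervals at the inputs. The maxima over the two borders are thus $g_{z'}$ and $g_{z''}$. ∎

By parts 1 and 2 and (F1), the outputs of a square can be computed from its inputs by reading $O(W)$ kernel entries. Part 3 lets us build the kernels while skipping the waiting places.

Add fictitious jobs with zero service times so that the number of rows is a power of two $\bar m$, with $2m<\bar m\le4m$. A square is *dyadic* if its side $W$ is a power of two and the indices of its last row and last column are multiples of $W$. We call the network with buffer sizes $k$ *nominal*.

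**Lemma 3.** In $O(nm\log^2K)$ operations one can build a structure that returns, in $O(\log K)$ operations, any kernel entry of any dyadic square of the nominal network. It does the same for any square without server cells whose side is a power of two not exceeding $K$.

*Proof.* Fix a power of two $W\le K$. We use shared trees, in the manner of [12]. Represent a vector of length $2W$ by its first entry and a complete binary tree over the indices. Each internal node stores the first entry of its right half minus the first entry of its left half. A subtree then describes a subvector up to an additive constant, and it can be shared by several vectors. Adding a scalar takes $O(1)$ operations, and reading an entry takes one descent.

Two vectors can be *spliced* at an index $u_0$, taking the entries before $u_0$ from the first and the rest from the second. Only the nodes whose ranges contain both $u_0-1$ and $u_0$ must be created. Their contents are found by descending both trees together while tracking the first entries of the current range. If $g\preceq g'$, a similar descent finds by binary search the first $u_0$, if any, with $g'(u_0)\ge g(u_0)$. The splice at $u_0$ is $\max\{g,g'\}$. Each of these tasks takes $O(\log K)$ operations.

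The vectors of the $2W$ inputs are the same for all squares of side $W$. Each is spliced from at most three arithmetic progressions, with differences $M$, $0$ and $-M$. Building them takes $O(W\log K)$ operations.

Now visit, row by row and from left to right, the server cells that lie in dyadic squares of side $W$. There are at most $n\bar m$ of them. At each one, the vector of the left neighbor is either stored already or, by Lemma 2.3, is the maximum of two stored vectors. The same holds for the upper neighbor. The stored vectors are located through a table giving the servers before and after each place. At most three maxima therefore give the vector of the cell, and each is taken over a pair that is ordered by Lemma 2.2. We store this vector.

A kernel entry is then an entry of a stored vector or, by Lemma 2.3, the larger of two such entries. Each $W$ costs $O(nm\log K)$ operations, and there are $O(\log K)$ values of $W$. ∎

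**Lemma 4.** The cells of at most $2K$ consecutive places of a chain can be partitioned into dyadic squares of side at most $K$ whose sides sum to $O(m\log K)$. The partition can be listed in $O(m\log K)$ operations.

*Proof.* Take the maximal dyadic squares contained in the band of these places. They partition it. A square of side $W$ meets $2W-1$ diagonals, so $W\le K$.

The dyadic array of side $2W$ that contains a maximal square lies in rows $1,\dots,\bar m$ and is not contained in the band. It therefore meets one of the two diagonals adjacent to the band. Each of these diagonals meets at most two such arrays in each group of $2W$ rows. This leaves at most $8\bar m/W$ candidate squares of side $W$, each of which can be tested in constant time. Summing over $W$ completes the proof. ∎

We can now state the main result.

**Proposition 1.** After $O(nm\log^2K)$ operations of preprocessing, the following holds for every $k'$ that differs from $k$ in $r$ coordinates and satisfies $\sum_ik'_i\le2K$. The loss $L(k')$, and all admission and exit times under $k'$, can be computed exactly in

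$$O\big((\beta+r)\,m\log^2K\big)\tag{7}$$

operations.

*Proof.* Cut the chains of the network $k'$ just before and just after the waiting places of each changed station. If such a station has no waiting places, cut just before its server. This gives at most $2\beta+2r$ pieces. Each piece either consists of waiting places only, or is a copy of consecutive places of a nominal chain.

Partition a piece of the first kind by Lemma 4. For a piece of the second kind, apply Lemma 4 in the nominal network and shift the squares as in Remark 1. Lemma 3 supplies the kernels in both cases. Call these squares *tiles*, and regard each junction cell as a tile of side one. The sides of all tiles sum to $O((\beta+r)m\log K)$.

We need an order in which to evaluate the tiles. Let the *key* of a tile be the sum of the row and column coordinates of its center. Suppose that a cell in a tile of side $W$ is the left neighbor of a cell in another tile, of side $W'$. The center of the second tile lies $(W+W')/2$ columns to the right of the center of the first. The tiles share a row, so the rows of their centers differ by less than $(W+W')/2$. The second tile therefore has the larger key. The same argument applies to upper neighbors. Hence increasing order of keys respects every dependency in (5), and it visits the entrance cells in the order of $j$. Twice a key is an integer of size $O(m)$, so counting sort produces this order.

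Evaluate the tiles in this order. Entrance cells are computed by the admission rule of Lemma 1, which scans the arrivals once in total. Other junction cells are computed by (5), at a total cost of $O(\beta m)$. The outputs of a square of side $W$ are computed by (F1) and Lemmas 2 and 3, in $O(W\log K)$ operations.

Every value needed is in row $0$, at a junction cell, or at an output of an earlier square. To retrieve it in constant time, store the junction values and, for each chain, the latest output in each row and each column. The total cost is (7). The entrance cells give the admission times and $L(k')$, and the servers of the leaves give the exit times. ∎

**Corollary 1.** All $n$ differences $\Delta_iL(k)$ can be computed exactly in $O(\beta nm\log^2K)$ operations. For a line this is $O(nm\log^2K)$, and the effects of all transfers of one place from one buffer to another can be computed in $O(n^2m\log^2K)$ operations. If $K=O(n)$, then $\log^2K$ can be replaced by $\log K$.

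*Proof.* The first two assertions are Proposition 1 with $r=1$ and $r=2$. For the third we store the kernels as full tables, so that an entry costs $O(1)$. It suffices to obtain the table of a square of side $W$ from those of its four quarters in $O(W^2)$ operations, since all tables then cost $O(Km\log K)$.

Fix $u$, and solve (6) with value $0$ at the inputs $z$ having $u\in I_z$, and value $-S$ at the other inputs. The solution is monotone along rows and columns and lies in $[-S,S]$. The quarters therefore receive admissible inputs, and four uses of (F1) give the outputs in $O(W)$ operations.

If $W+1-a\le u\le W+b$, the value found at an output $(a,b)$ is $g_{(a,b)}(u)$. Indeed, both numbers are maxima, over paths from an input to $(a,b)$, of an input value plus a path weight in $[0,S]$. In both, the same inputs have value $0$, one of them reaches $(a,b)$, and the others have value at most $-S$.

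Outside this range of $u$, the entry $g_{(a,b)}(u)$ drops by $M$ with each step away from the range, because this is true at every input that reaches $(a,b)$. This fills the table. ∎

**Remark 2.** No tile straddles a multiple of the largest power of two not exceeding $K$. The rows can therefore be processed in batches of that length, for all perturbed networks together. The structure of Lemma 3 is then needed for one batch at a time and occupies $O(nK\log^2K)$ words.

## IV. Case Study: The Star Network

On a star $\beta=n-1$, and Corollary 1 gains nothing over separate simulations. We now show that criterion (3) does not remove the difficulty. In this section all data are polynomially bounded integers. The root has capacity $k_1=12$, and every leaf has capacity $3$ or $4$. We first show that such a star can run simple programs.

**Definition 3.** A *program* is a nonempty sequence of instructions that act on a token sitting on a leaf. All prices are nonnegative integers.

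1. At a *toll*, a token on leaf $i$ pays $\chi_i$.
2. At a *gate*, the token either stays and pays nothing, or moves from $i$ to $i'\ne i$ and pays an exit price $\xi_i$ plus an entry price $\eta_{i'}$. A gate is *wide* or *narrow*. At a narrow gate the token may leave $i$ only if $k_i=3$.

Let $\Gamma(k)$ be the least total payment over all routes of the token, with the initial leaf free.

**Lemma 5.** Consider a program with $T$ instructions and an integer $\theta\ge1$. Let $Q\ge\theta$ be an integer upper bound on the sum of all prices. In $O(nT)$ operations one can construct a sample path, with $m=\Theta(T)$ and integer times of size $O(TQ)$, such that for all leaf capacities in $\{3,4\}$,

$$L(k)=\begin{cases}1,&\Gamma(k)<\theta,\\0,&\Gamma(k)\ge\theta.\end{cases}\tag{8}$$

*Proof.* Let $R:=2Q+1$. Encode the instructions by consecutive jobs with the following service times at leaf $i$:

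- a toll by $(R-\chi_i)$;
- a narrow gate by $(R-\xi_i,\ \xi_i+\eta_i,\ 0,\ R-\eta_i)$;
- a wide gate by $(R-\xi_i,\ 0,\ \xi_i+\eta_i,\ 0,\ R-\eta_i)$.

This gives jobs $1,\dots,J$. Call those whose formula contains $R$ *heavy*. Let $\rho(j)$ count the heavy jobs among the first $j$, and let $\rho:=\rho(J)$. Add 17 more jobs. All service times not yet specified are zero, except that $s_{1,J+5}:=R$. The arrival times are

$$t_j:=R\max\{\rho(j-4)-1,0\}\quad(j\le J+5),$$

and the last 12 jobs arrive at $t^*:=R\rho+R-\theta$.

First solve (1) for $j\le J+5$ with $D_0\equiv0$. For $j\le J+4$ and leaves $i$ and $c$,

$$D_1(j)=\max_cD_c(j-k_c),\qquad D_i(j)=\max\{D_i(j-1),D_1(j)\}+s_{ij}.\tag{9}$$

A *selection* assigns leaves to some of the jobs $1,\dots,J$, subject to one rule: if consecutive selected jobs $j<j'$ receive leaves $i\ne i'$, then $j'-j\ge k_i$. Its value is the sum of the selected service times. Let $V:=\max_iD_i(J)$, where $i$ ranges over the leaves. Unrolling (9) expresses $V$ as the value of a selection. Conversely, (9) gives $D_{i'}(j')\ge D_i(j)+s_{i'j'}$ for consecutive selected jobs. Hence $V$ is the largest value of a selection.

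Assigning every job to one leaf gives at least $R\rho-Q$. Omitting a heavy job gives at most $R(\rho-1)+Q$, which is smaller. An optimal selection thus contains all heavy jobs. Selected jobs at distance at most two must share a leaf, so the leaf can change only inside a gate.

Suppose the two heavy jobs of a gate receive leaves $i$ and $i'$. The job with service times $\xi+\eta$ is within distance two of both. If $i=i'$ it can be selected, on that leaf only, and the gate contributes $2R$. If $i\ne i'$ it cannot be selected, and the gate contributes $2R-\xi_i-\eta_{i'}$. The heavy jobs are at distance four in a wide gate and three in a narrow one, so the change of leaf is feasible exactly when Definition 3 allows it. Consequently,

$$V=R\rho-\Gamma(k),\qquad D_1(J+4)=V,\qquad D_1(J+5)=V+R.$$

We next restore the arrival times. For $j\le J+4$, Equation (9) gives

$$R\rho(j-4)-Q\le D_1(j)\le R\rho(j)+Q.$$

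Thus $t_j\le D_1(j)$ for $j\le J+4$, and $t_{J+5}\le D_1(J+4)$. The same departure times therefore solve (1) with $D_0(j)=t_j$. Any four consecutive jobs among $1,\dots,J+1$ include a heavy one. For $12<j\le J+5$ it follows that $\rho(j-4)\ge\rho(j-12)+2$, and so $t_j\ge D_1(j-12)$. By (2), the first $J+5$ arrivals are admitted.

Since $t^*\ge V=D_1(J+4)$, the first eleven arrivals at $t^*$ are admitted too. The twelfth is admitted if and only if $V+R\le t^*$, that is, $\Gamma(k)\ge\theta$. ∎

Now take $H$ instances of the triangle problem, each of size $q\ge2$, with a common threshold $\tau$. Call an index $x$ *marked* if $A(x,y)+B(y,z)+C(z,x)<\tau$ for some $y,z$ in at least one instance.

**Lemma 6.** For each assertion below, one can construct in $O(Hq^2)$ operations a star with $n=\Theta(q)$, having distinguished leaves $a_1,\dots,a_q$, and a sample path with $m=\Theta(Hq)$, for which the assertion holds.

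1. All leaves have capacity $3$, and $\Delta_{a_x}L(k)$ equals $0$ if $x$ is marked and $-1$ otherwise.
2. All leaves have capacity $4$. For a leaf $i$, the backward difference $L(k)-L(k-e_i)$ equals $-1$ if $i=a_x$ with $x$ marked, and $0$ otherwise.

*Proof.* Let $U$ bound $\tau$ and all matrix entries, and set $P:=3U+1$ and $F:=P(q+1)$. Every price not specified below equals $F$. A gate written $i\to i'$ has $\xi_i=\eta_{i'}=0$, and a toll *permits* a leaf if its price there is zero. Call a route *legal* if it pays only specified prices. We will choose $\theta<F$, so only legal routes matter in (8).

1) The leaves are $\sigma,\omega,a_1,\dots,a_{q+1},b_1,\dots,b_q$. The program starts with a toll permitting only $\sigma$ and ends with a toll permitting only $\omega$. Between them it has the following block for each instance.

- (i) A wide gate $\sigma\to a_1$, followed by narrow gates $a_u\to a_{u+1}$ for $u=1,\dots,q$.
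- (ii) For $y=1,\dots,q$, a wide gate with exit price $P(q-u)+A(u,y)$ at each $a_u$, $u\le q$, and entry price $B(y,z)$ at each $b_z$.
- (iii) A toll permitting only $\sigma,\omega,b_1,\dots,b_q$.
- (iv) For $v=1,\dots,q$, a wide gate with exit price $C(z,v)$ at each $b_z$ and entry price $Pv$ at $a_{v+1}$.
- (v) Narrow gates $a_u\to a_{u+1}$ for $u=1,\dots,q$, followed by a wide gate $a_{q+1}\to\omega$.
- (vi) A toll permitting only $\sigma$ and $\omega$.

A legal route passes from $\sigma$ to $\omega$ within one block. It climbs from $a_1$ to some $a_u$, moves at some gate $y$ to some $b_z$, moves to some $a_{v+1}$, and climbs to $a_{q+1}$. It pays

$$P(q+v-u)+A(u,y)+B(y,z)+C(z,v).$$

Let $\theta:=Pq+\tau$. When all capacities are $3$, a route with $u=2$ and $v=1$ pays less than $\theta$, so $L(k)=1$. When the capacity of $a_x$ is raised to $4$, neither climb can leave $a_x$. The legal routes are then those with $u\le x\le v$, and those with $u<v$ pay more than $\theta$. Hence $L(k+e_{a_x})=1$ if and only if $x$ is marked.

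2) Add leaves $a'_1,\dots,a'_q$, take $\theta:=\tau$, and modify each block as follows. In (i), use a wide gate $\sigma\to a_u$ followed by a narrow gate $a_u\to a'_u$, for $u=1,\dots,q$. In (ii), the only specified exit prices are $A(u,y)$ at $a'_u$. In (iv), the only specified entry price is $0$ at $a_v$. Replace (v) by one narrow gate with exit price $0$ at $a_1,\dots,a_q$ and entry price $0$ at $\omega$.

A legal route now pays $A(u,y)+B(y,z)+C(z,v)$, and it leaves both $a_u$ and $a_v$ at narrow gates. There is no such route when all capacities are $4$, so $L(k)=0$. When one leaf is reduced to capacity $3$, legal routes exist only if that leaf is some $a_x$ with $x\le q$, and they are the routes with $u=v=x$. The assertion follows from (8). ∎

Call a possibly randomized estimator *adequate* if, on every sample path and for each leaf $i$, it satisfies (3) with probability at least $2/3$.

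**Proposition 2.** Fix $\alpha<1$, and consider stars with capacities at most $12$.

1. Let $\kappa\ge1$ and $0<\epsilon\le1$. If an adequate estimator runs in $\tilde O(n^{2-\epsilon}m)$ time when $m=\Theta(n^\kappa)$, then APSP can be solved in $\tilde O(N^{3-\epsilon/(\kappa+2)})$ time.
2. The conclusion of part 1 also holds if adequacy is replaced by the following requirement: with probability at least $2/3$, the estimator approximates the vector of backward differences at the leaves with relative error at most $\alpha$ in some norm.
3. An adequate estimator that reads the data $(t_j,s_{1j},\dots,s_{nj})$ once, in the order of $j$, needs $\Omega(n^2)$ bits of memory.

*Proof.* Given a triangle instance of size $N$, let $q:=\lceil N^{3/(\kappa+2)}\rceil$. Split each of the three index sets into groups of size $q$, padding the matrices with entries $\tau$. This gives $H=\lceil N/q\rceil^3$ instances of size $q$, and the original answer is positive exactly when some index is marked. Lemma 6 produces a star with $n=\Theta(q)$ and $m=\Theta(N^3/q^2)=\Theta(n^\kappa)$.

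An estimate with relative error below one vanishes if and only if the estimated quantity vanishes. Majority votes over $O(\log N)$ runs therefore decide, with bounded error, whether some index is marked. Here we use Lemma 6.1 for part 1 and Lemma 6.2 for part 2. The total time, including the construction, is

$$\tilde O(n^{2-\epsilon}m)=\tilde O\big(N^{3-3\epsilon/(\kappa+2)}\big),$$

and (F2) gives both assertions.

For part 3, use Lemma 6.1 with $H=\tau=U=1$. The first party holds $A\in\{0,1\}^{q\times q}$, and the second holds an index $(x,y_0)$. Let $B(y,z)=0$ if $y=z$, let $C(z,v)=0$ if $z=y_0$, and let their other entries be $1$. Then $x$ is marked if and only if $A(x,y_0)=0$. Choose $Q$ in Lemma 5 to depend only on $q$. The first party can generate the data up to instruction (iii), run the estimator on them, and send its memory. The second can generate the remaining data and recover $A(x,y_0)$ with probability at least $2/3$. By (F3), the memory has $\Omega(q^2)$ bits. ∎

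**Corollary 2.** If an adequate estimator runs on all stars in $\tilde O(nm)$ time, as exact FPA does on lines, then APSP can be solved in $\tilde O(N^{8/3})$ time.

*Proof.* Take $\kappa=\epsilon=1$ in Proposition 2. ∎

**Remark 3.** Reference [7] also considers the relative error of the mean of $h$. This criterion alone can be met cheaply, by computing one random coordinate and multiplying it by $n$. Suppose, however, that on each fixed sample path the means $E(h_i)$ satisfy (3), and that $\operatorname{Var}(h_i)\le v$ whenever $|\Delta_iL|\le1$. In Lemma 6.1 the mean at $a_x$ is then $0$ if $x$ is marked, and at most $-(1-\alpha)$ otherwise. By Chebyshev's inequality, $O(1+v)$ independent runs separate these cases. Proposition 2.1 thus applies to the product of the running time and $1+v$.

## V. Conclusions

The number of stations does not by itself make unbiased perturbation analysis expensive. On a serial line, every buffer sensitivity can be obtained exactly at a total cost within a polylogarithmic factor of one simulation, so no biased estimator that runs the simulation can save more than that factor. On a tree the overhead is at most the number of leaves times the same factor. On a star, a relative error below one is already enough to solve the triangle problem.

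These results have limits. The upper bounds are operation counts for sample paths whose service times are available, as in a simulation. We have not measured the line length at which the algorithm overtakes separate simulations. The memory bound is unconditional, whereas the time bounds for stars are reductions whose strength depends on the true complexity of APSP. Both concern worst-case sample paths and leave open whether stars with i.i.d. service times admit faster estimators. Closed loops are another open case, since the ordering of tiles in Proposition 1 relies on the depth function of a tree.
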